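\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\ep}{\epsilon}
\allowdisplaybreaks

\title{Generalization Error of Adversarial Density Estimation\\ from Energy Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang and E bounded the generalization error of a GAN model that trains a density against a random feature discriminator.
We give a shorter proof of their estimates.
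Two-time-scale training takes one energy identity, and one-time-scale training takes two.
No Rademacher complexity, eigendecomposition or explicit solution is needed, and the early-stopping rates in $L^2$ improve from $n^{-1/6}$ and $n^{-1/8}$ to $n^{-1/4}$ and $n^{-1/6}$.
The original theorems are stated in the metric $W_2$ for arbitrary targets, and we show by a counterexample that in this form they are false.
We prove them, with no loss in the constants, in $W_1$ for every target and in $W_2$ for target densities bounded below by $4/(\pi^2d)$.
For the remaining targets we prove a $W_2$ bound with a square root, which cannot be removed.
\end{abstract}
\textbf{Keywords:} adversarial density estimation, early stopping, energy method, Wasserstein metric.

\section{Introduction}

A generative adversarial network (GAN) \cite{goodfellow} sees its target distribution $P_*$ only through $n$ samples.
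In dimension $d$, their empirical distribution $P_*^{(n)}$ is typically at Wasserstein distance about $n^{-1/d}$ from $P_*$, so a useful model must do better than reproduce its data.
Yang and E \cite{YE} explained how the discriminator can make this possible.
In their model the generator is replaced by a density $p_t$ on $[0,1]^d$, and the discriminator lies in a reproducing kernel Hilbert space $\HS$.
Write
\begin{equation}\label{eq.Rgamma}
R=\|p_*-p_0\|_{\HS},\qquad \gamma_n=\frac{4\sqrt{2\log 2d}+\sqrt{2\log(2/\delta)}}{\sqrt n},
\end{equation}
and let $\Pi_\Delta$ be the projection onto probability densities.
Their main result, Theorem 2, and its companion, Theorem 6, assert that with probability $1-\delta$,\footnote{Statements and numbering are those of the arXiv version of \cite{YE}.}
\begin{align}
W_2\big(P_*,\Pi_\Delta(p_t)\big)&\le \sqrt d\,\Big(\frac{R}{\sqrt t}+\gamma_n t\Big) &&\text{(two time scales)},\label{eq.YE2}\\
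W_2\big(P_*,\Pi_\Delta(p_t)\big)&\le \sqrt d\,\Big(\frac{R}{\sqrt{ct}}+\frac{\gamma_n t^{3/2}}{\sqrt c}\Big) &&\text{(one time scale, penalty $0<c\le\sqrt2$)}.\label{eq.YE1}
\end{align}

The argument in \cite{YE} has two parts. We simplify the first and correct the second.
\begin{enumerate}
\item The $L^2$ estimate:

Nearly all the work goes into bounding $\|p_t-p_*\|_{L^2}$ by the expressions in parentheses.
For (\ref{eq.YE2}), the original proof introduces a second trajectory trained on $P_*$, identifies it with a regression flow, invokes the convergence rate of convex gradient flows, and compares the two trajectories.
It also imports a deviation bound that is uniform over all ReLU features.
For (\ref{eq.YE1}), it diagonalizes the kernel, solves a forced damped oscillator in each mode, and optimizes over the eigenvalue.

We obtain the first estimate from the single identity (\ref{eq.identity}), applied to the empirical trajectory itself, and the second from the identities (\ref{eq.energy}) and (\ref{eq.ladder}).
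The only random quantity is the norm of one sample mean, which is controlled by a variance and McDiarmid's inequality.
Our bounds are at least as strong as those of \cite{YE} for every $t$, $n$, $d$, $c$ and $\delta$.

\item The passage to the Wasserstein metric:

Lemma 10 of \cite{YE} claims that $W_2(p,q)\le\sqrt d\,\|p-q\|_{L^2}$ for probability densities.
The coupling behind it controls $W_1$ and $W_2^2$ linearly, but not $W_2$.
This affects the theorems themselves: Proposition \ref{prop.counter} shows that \emph{(\ref{eq.YE2}) and (\ref{eq.YE1}) are false as printed}, so we cannot prove them verbatim.
We prove that both hold for every target with $W_1$ in place of $W_2$, and that both hold as printed if $p_*\ge 4/(\pi^2d)$.
For $W_2$ and arbitrary targets, they hold once the expression in parentheses is replaced by its square root.
\end{enumerate}

The conclusion of \cite{YE} that early stopping gives an error $O(n^{-\alpha})$, with $\alpha$ independent of $d$, therefore stands.
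The exponents are listed below. The columns marked \cite{YE} show what the original argument gives after its second part is corrected.
\begin{center}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{two time scales} & \multicolumn{2}{c}{one time scale}\\
test loss & \cite{YE} & here & \cite{YE} & here\\ \hline
$L^2$ or $W_1$, any target & $1/6$ & $1/4$ & $1/8$ & $1/6$\\
$W_2$, target bounded below & $1/6$ & $1/4$ & $1/8$ & $1/6$\\
$W_2$, any target & $1/12$ & $1/8$ & $1/16$ & $1/12$
\end{tabular}
\end{center}

Section \ref{sec.setting} recalls the model.
The two theorems are stated in Sections \ref{sec.two} and \ref{sec.one}, and the counterexample in Section \ref{sec.counter}.
Proofs are collected in Section \ref{sec.proofs}, and Section \ref{sec.discussion} records what remains open.

\subsection{Related work}

\begin{itemize}
\item Adversarial density estimation:

The model and the form of the bounds are due to \cite{YE}.
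So is the idea of representing the error by a parameter function, which Lemma 12 there applies to the population trajectory.
The survey \cite[Theorem 6.8]{Yang} restates (\ref{eq.YE2}) unchanged.
We know of no other proof, and of no earlier correction.

\item Early stopping:

The two-time-scale flow is an instance of Showalter's method for linear inverse problems, where an error of the order of the square root of the noise is classical under a source condition \cite{EHN,Tautenhahn}.
Our rate $n^{-1/4}$ is the one that this theory predicts.
Recovering a density from its kernel mean is treated as an inverse problem in \cite{QB,SMKM}.

\item Energy methods:

Identity (\ref{eq.identity}) is the standard Lyapunov computation for convex gradient flows, specialized to a quadratic loss and with a square completed.
Paik, Zhou, Telgarsky and Tibshirani \cite{PZTT} develop the corresponding inequality for gradient descent into a general tool for the risk of early stopping.
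Adding a cross term to the energy, as in (\ref{eq.Phi}), is a standard device for damped equations \cite{HJ}.
We choose the cross term so that differentiation reproduces the same quadratic form; on a single eigenmode this is Abel's formula for the Wronskian.

\item Sampling error and transport:

Lemma \ref{lem.sample} and its proof are standard for kernel mean embeddings \cite{Gretton}, \cite[Proposition A.1]{TSM}.
For targets bounded below we use an inequality of Peyre \cite{Peyre}.
Niles-Weed and Berthet \cite[Theorem 9]{NWB} showed that, without a lower bound, $W_2$ is not dominated by any reasonable norm on densities.
Our counterexample realizes their obstruction along a training trajectory.
\end{itemize}

\section{Problem Setting}\label{sec.setting}

Let $\Omega=[0,1]^d$, let $\Delta\subset L^2(\Omega)$ be the closed convex set of probability densities, and let $\Pi_\Delta$ be the $L^2$ projection onto it.
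We identify a density $p$ with its measure $P$.
The target is $p_*\in\Delta$, and $P_*^{(n)}$ is the empirical distribution of $n$ independent samples from it.
Norms and inner products of functions are those of $L^2$ unless marked otherwise, and a dot denotes $d/dt$.

\subsection{Function representation}

Let $\rho_0$ be a probability distribution on $\{\|\w\|_1+|b|\le1\}\subset\R^{d+1}$, and let $\sigma$ be the ReLU.
For $\x\in\Omega$, the feature $\varphi_\x(\w,b)=\sigma(\w\cdot\x+b)$ takes values in $[0,1]$.
Define $A:L^2(\rho_0)\to L^2(\Omega)$ and its adjoint by
\begin{equation*}
(Aa)(\x)=\lb a,\varphi_\x\rb,\qquad A^*f=\int_\Omega f(\x)\,\varphi_\x\,d\x .
\end{equation*}
By Cauchy--Schwarz, $\|A\|_{op}\le\sup_\x\|\varphi_\x\|\le1$.
The discriminators are the functions $D=Aa$.
They form the space $\HS$, with norm $\|D\|_\HS=\min\{\|a\|:Aa=D\}$ and kernel $k(\x,\x')=\lb\varphi_\x,\varphi_{\x'}\rb$.
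For a finite signed measure $\mu$, put $k*\mu=\int k(\cdot,\x)\,d\mu(\x)=A\int\varphi_\x\,d\mu(\x)$.

\subsection{Training rule}

Training starts from $p_0\in L^2(\Omega)$ and uses only $P_*^{(n)}$; our $p_t$ is the $p_t^{(n)}$ of \cite{YE}.
The two rules are
\begin{align}
\dot p_t&=k*(P_*^{(n)}-P_t),\label{eq.rule2}\\
\dot p_t&=D_t,\qquad \dot D_t=k*(P_*^{(n)}-P_t)-c\,k*D_t,\qquad D_0=0.\label{eq.rule1}
\end{align}
The two-time-scale rule (\ref{eq.rule2}) keeps the discriminator optimal under an RKHS penalty.
The one-time-scale rule (\ref{eq.rule1}) is gradient descent-ascent under the penalty $\frac c2\|D\|^2$.
All differential equations in this paper are affine with bounded coefficients, so they have unique smooth solutions for all time.

We keep the notation (\ref{eq.Rgamma}) and assume $R<\infty$, since otherwise the bounds are empty.
For $\delta\in(0,1)$, set
\begin{equation*}
\ep_n=\frac{1+\sqrt{2\log(1/\delta)}}{2\sqrt n},\qquad\text{so that}\qquad 2\ep_n\le\gamma_n .
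\end{equation*}

\subsection{Test loss}

The following lemma replaces Lemma 10 of \cite{YE}.

\begin{lemma}[From $L^2$ to Wasserstein]\label{lem.transport}
If $\|p-p_*\|\le\Er$, then
\begin{equation}\label{eq.W}
W_1\big(P_*,\Pi_\Delta(p)\big)\le\frac{\sqrt d}{2}\,\Er,\qquad
W_2\big(P_*,\Pi_\Delta(p)\big)\le\sqrt{\frac{d\,\Er}{2}} .
\end{equation}
If in addition $p_*\ge m>0$ on $\Omega$, then
\begin{equation}\label{eq.Wm}
W_2\big(P_*,\Pi_\Delta(p)\big)\le\frac{2}{\pi\sqrt m}\,\Er .
\end{equation}
\end{lemma}

\section{Two Time Scale Training}\label{sec.two}

\begin{theorem}[Generalization error]\label{thm.two}
Let $p_t$ follow (\ref{eq.rule2}).
With probability at least $1-\delta$, for all $t>0$,
\begin{equation*}
\|p_t-p_*\|\ \le\ \Er_t:=\frac{R}{\sqrt t}+\ep_n\min\big(\sqrt t,\,2t\big)\ \le\ \frac{R}{\sqrt t}+\gamma_nt ,
\end{equation*}
and the conclusions of Lemma \ref{lem.transport} hold with $p=p_t$ and $\Er=\Er_t$.
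In particular, (\ref{eq.YE2}) holds for every target with $W_1$ in place of $W_2$, and it holds as written if $p_*\ge4/(\pi^2d)$.
\end{theorem}

The sampling term grows like $\sqrt t$ rather than $t$, so one can stop later than in \cite{YE}.

\begin{corollary}[Early stopping]\label{cor.two}
Let $R>0$ and $T=R/\ep_n$. Then $\Er_T\le2(R\ep_n)^{1/2}$, so with probability at least $1-\delta$,
\begin{equation*}
W_1\big(P_*,\Pi_\Delta(p_T)\big)\le\sqrt d\,(R\ep_n)^{1/2},\qquad
W_2\big(P_*,\Pi_\Delta(p_T)\big)\le\sqrt d\,(R\ep_n)^{1/4}.
\end{equation*}
If $p_*\ge m>0$, the $W_2$ error is also at most $\frac{4}{\pi\sqrt m}(R\ep_n)^{1/2}$.
\end{corollary}

\section{One Time Scale Training}\label{sec.one}

\begin{theorem}[Generalization error]\label{thm.one}
Let $p_t$ follow (\ref{eq.rule1}) with $0<c\le\sqrt2$.
With probability at least $1-\delta$, for all $t>0$,
\begin{equation*}
\|p_t-p_*\|\ \le\ \Er'_t:=\frac{R}{\sqrt{ct}}+\ep_n\min\Big(t,\,\frac{t^2}{2}\Big)\ \le\ \frac{R}{\sqrt{ct}}+\frac{\gamma_nt^{3/2}}{\sqrt c},
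\end{equation*}
and the conclusions of Lemma \ref{lem.transport} hold with $p=p_t$ and $\Er=\Er'_t$.
In particular, (\ref{eq.YE1}) holds for every target with $W_1$ in place of $W_2$, and it holds as written if $p_*\ge4/(\pi^2d)$.
\end{theorem}

\begin{corollary}[Early stopping]\label{cor.one}
Let $R>0$ and $T=\big(R^2/(c\ep_n^2)\big)^{1/3}$. Then $\Er'_T\le2(R^2\ep_n/c)^{1/3}$, so with probability at least $1-\delta$,
\begin{equation*}
W_1\big(P_*,\Pi_\Delta(p_T)\big)\le\sqrt d\,(R^2\ep_n/c)^{1/3},\qquad
W_2\big(P_*,\Pi_\Delta(p_T)\big)\le\sqrt d\,(R^2\ep_n/c)^{1/6}.
\end{equation*}
If $p_*\ge m>0$, the $W_2$ error is also at most $\frac{4}{\pi\sqrt m}(R^2\ep_n/c)^{1/3}$.
\end{corollary}

\section{Vanishing Targets}\label{sec.counter}

This section shows that the original statements had to be changed. The proofs of the theorems do not depend on it.
The reason is that a mass of order $s$ placed away from the support of the target costs order $s$ in $L^2$, but order $\sqrt s$ in $W_2$.

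\begin{proposition}[Counterexample]\label{prop.counter}
Fix $d\ge1$, $t>0$ and $0<c\le\sqrt2$.
Choose $r\in(0,1]$ with $r\max(t,\sqrt t)\le1/16$, and let $\rho_0$ be uniform on $\{\|\w\|_1+|b|=r\}$.
For $0<s\le4$, set
\begin{equation*}
p_*=2\cdot\mathbf 1_{\{x_1\le1/2\}},\qquad h(\x)=x_1-\tfrac12,\qquad p_0=p_*+sh .
\end{equation*}
Then $p_0\in\Delta$ and $R=s\|h\|_\HS<\infty$.
If $\ep_n\le rs$, then under either training rule, with probability at least $1-\delta$,
\begin{equation*}
W_2\big(P_*,\Pi_\Delta(p_t)\big)\ge\sqrt{s/192}.
\end{equation*}
\end{proposition}

The support of this $\rho_0$ contains every direction, so all assumptions of \cite{YE} are met.
For $t\le1/256$ one can take $r=1$, which is the example of $\rho_0$ proposed there.
Fix $\delta<1/2$.
The right sides of (\ref{eq.YE2}) and (\ref{eq.YE1}) are $O(s+n^{-1/2})$.
Hence, for a small fixed $s$ and all large $n$, both inequalities fail with probability at least $1-\delta>\delta$.
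Taking instead $s=\ep_n/r$ and $n\to\infty$ gives $\Er_t,\Er'_t=O(s)$.
So the square root in the general $W_2$ bounds of Theorems \ref{thm.two} and \ref{thm.one} cannot be replaced by any larger power.

\section{Proofs}\label{sec.proofs}

Let $u_t=p_t-p_*$, and choose $z_0\in L^2(\rho_0)$ with $Az_0=u_0$ and $\|z_0\|=R$.
The samples enter both training rules through one vector,
\begin{equation}\label{eq.eta}
\eta=\int\varphi_\x\,d(P_*^{(n)}-P_*)(\x)\in L^2(\rho_0),\qquad k*(P_*^{(n)}-P_t)=A(\eta-A^*u_t).
\end{equation}

\begin{lemma}[Sampling error]\label{lem.sample}
With probability at least $1-\delta$, we have $\|\eta\|\le\ep_n$.
\end{lemma}
\begin{proof}
Each value $\eta(\w,b)$ is a centered average of $n$ independent variables in $[0,1]$, so $\E\|\eta\|^2\le1/(4n)$.
Changing one sample changes $\|\eta\|$ by at most $1/n$.
For any function $F$ of $n$ independent variables with this property, McDiarmid's inequality \cite{McD} gives $F\le\E F+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.
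\end{proof}

\subsection{Two time scale training}

\begin{lemma}\label{lem.two}
Let $z_0,\eta\in L^2(\rho_0)$ be arbitrary. If $\dot u=A(\eta-A^*u)$ and $u_0=Az_0$, then
\begin{equation*}
\|u_t\|\le\frac{\|z_0\|}{\sqrt t}+\min\big(\sqrt t,\,2t\big)\|\eta\| .
\end{equation*}
\end{lemma}
\begin{proof}
Put $v=A^*u$, and let $z_t$ start from $z_0$ with $\dot z=\eta-v$.
Then $u=Az$, so $\lb z,v\rb=\|u\|^2$, and
\begin{align}
\frac{d}{dt}\Big(t\|u\|^2+\|z-t\eta\|^2\Big)
&=\|u\|^2+2t\lb v,\eta-v\rb-2\lb z-t\eta,v\rb\nonumber\\
&=2t\|\eta\|^2-\|u\|^2-2t\|\eta-v\|^2 .\label{eq.identity}
\end{align}
Drop the last two terms and integrate:
\begin{equation*}
t\|u_t\|^2+\|z_t-t\eta\|^2\le\|z_0\|^2+t^2\|\eta\|^2 .
\end{equation*}
The first term on the left gives $\|u_t\|\le\|z_0\|/\sqrt t+\sqrt t\,\|\eta\|$, which is the claim for $t\ge1/4$.
The second gives $\|u_t\|\le\|z_t\|\le\|z_0\|+2t\|\eta\|$, which implies the claim for $t<1/4$.
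\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.two}]
By (\ref{eq.eta}), rule (\ref{eq.rule2}) is the equation of Lemma \ref{lem.two}.
Insert $\|z_0\|=R$ and $\|\eta\|\le\ep_n\le\gamma_n/2$, and apply Lemma \ref{lem.transport}.
The constant in (\ref{eq.Wm}) equals $\sqrt d$ when $m=4/(\pi^2d)$.
\end{proof}

\subsection{One time scale training}

\begin{lemma}\label{lem.one}
Let $z_0,\eta\in L^2(\rho_0)$ be arbitrary, and let $0<c\le\sqrt2$. If
\begin{equation*}
\dot u=Aa,\qquad \dot a=\eta-A^*(u+cAa),\qquad u_0=Az_0,\qquad a_0=0,
\end{equation*}
then
\begin{equation*}
\|u_t\|\le\frac{\|z_0\|}{\sqrt{ct}}+\min\Big(t,\,\frac{t^2}2\Big)\|\eta\| .
\end{equation*}
\end{lemma}
\begin{proof}
The solution is linear in $(z_0,\eta)$, so it suffices to treat the cases $z_0=0$ and $\eta=0$.

\emph{Case $z_0=0$.}
The energy $E=\|u\|^2+\|a\|^2$ starts at $0$ and satisfies
\begin{equation}\label{eq.energy}
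\dot E=2\lb a,\eta\rb-2c\|Aa\|^2\le2\|\eta\|\sqrt E .
\end{equation}
Hence $\|u_t\|$ and $\|a_t\|$ are at most $t\|\eta\|$.
Integrating $\|\dot u\|\le\|a\|$ also gives $\|u_t\|\le t^2\|\eta\|/2$.

\emph{Case $\eta=0$.}
Call $(B,f,g)$ a \emph{solution} if $B\in\{A,A^*\}$, $\dot f=Bg$ and $\dot g=-B^*(f+cBg)$.
Applying $B^*$ to the first equation and $B$ to the second shows that its \emph{successor} $(B^*,B^*f,Bg)$ is again a solution.
Define
\begin{equation}\label{eq.Phi}
\Phi(B,f,g)=\|f\|^2+c\lb f,Bg\rb+\|g\|^2\ \ge\ \tfrac12\|f\|^2 ,
\end{equation}
where the inequality uses $c\|B\|_{op}\le\sqrt2$.
Along a solution,
\begin{align}
\frac{d}{dt}\Phi(B,f,g)
&=2\lb f,Bg\rb+c\|Bg\|^2-c\lb B^*f,B^*f+cB^*Bg\rb-2\lb Bg,f+cBg\rb\nonumber\\
&=-c\,\Phi(B^*,B^*f,Bg).\label{eq.ladder}
\end{align}
Start from the solution with $B=A^*$, $f_0=z_0$ and $g_0=0$.
By uniqueness, its successor is $(A,u,a)$.
Let $\Phi_j(t)\ge0$ be the value of $\Phi$ on its $j$-th successor, so that $\Phi_0(0)=\|z_0\|^2$ and $\dot\Phi_j=-c\,\Phi_{j+1}$.
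Since $\ddot\Phi_1=c^2\Phi_3\ge0$, the function $\Phi_1$ is convex. Therefore
\begin{equation*}
\tfrac12\|u_t\|^2\le\Phi_1(t)\le\frac1{2t}\int_0^{2t}\Phi_1(\tau)\,d\tau=\frac{\Phi_0(0)-\Phi_0(2t)}{2ct}\le\frac{\|z_0\|^2}{2ct}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.one}]
By (\ref{eq.eta}), the solution of (\ref{eq.rule1}) is $p=p_*+u$, $D=Aa$, with $(u,a)$ as in Lemma \ref{lem.one}.
Insert $\|z_0\|=R$ and $\|\eta\|\le\ep_n\le\gamma_n$, note that $\min(t,t^2/2)\le\sqrt{t^3/2}\le t^{3/2}/\sqrt c$, and apply Lemma \ref{lem.transport}.
\end{proof}

Corollaries \ref{cor.two} and \ref{cor.one} follow by substituting $t=T$.

\subsection{From $L^2$ to Wasserstein}

\begin{proof}[Proof of Lemma \ref{lem.transport}]
Let $q=\Pi_\Delta(p)$.
The projection is $1$-Lipschitz and fixes $p_*$, so $\|q-p_*\|\le\Er$.
Couple $q$ and $p_*$ by leaving their common mass $\min(q,p_*)$ in place.
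The remaining mass is $\frac12\|q-p_*\|_{L^1}\le\Er/2$, and it travels a distance of at most $\sqrt d$.
This proves (\ref{eq.W}).

For (\ref{eq.Wm}) we use \cite[Theorem 1]{Peyre}: for probability measures $\mu,\nu$ on $\R^d$,
\begin{equation*}
W_2(\mu,\nu)\le2\sup\Big\{\Big|\int f\,d(\mu-\nu)\Big|\ :\ f\in C^1,\ \int|\nabla f|^2d\mu\le1\Big\}.
\end{equation*}
Take $\mu=P_*$ and $\nu=q$.
Every admissible $f$ has $\|\nabla f\|_{L^2(\Omega)}\le1/\sqrt m$.
The Poincar\'e inequality on the cube, which follows from the cosine series, states that $\|f-\int_\Omega f\|\le\|\nabla f\|/\pi$.
Since $q-p_*$ has integral zero, $|\lb f,q-p_*\rb|\le\Er/(\pi\sqrt m)$.
\end{proof}

\subsection{Vanishing targets}

\begin{proof}[Proof of Proposition \ref{prop.counter}]
We have $\int h=0$, $h\ge-\frac12$, and $h\ge0$ where $p_*=0$. Hence $p_0\in\Delta$.
The distribution $\rho_0$ is invariant under permutations and sign changes of the $d+1$ coordinates.
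Together with $\sigma(y)-\sigma(-y)=y$, this gives
\begin{equation*}
\E_{\rho_0}\big[(w_1-\tfrac b2)\,\sigma(\w\cdot\x+b)\big]=\tfrac12\E_{\rho_0}\big[(w_1-\tfrac b2)(\w\cdot\x+b)\big]=\tfrac12\E_{\rho_0}[b^2]\;h(\x),
\end{equation*}
so $h\in\HS$.

Suppose $\|\eta\|\le\ep_n\le rs$, which has probability at least $1-\delta$.
The features now lie in $[0,r]$, so $\|A\|_{op}\le r$, and $\eta'=\eta-sA^*h$ has norm at most $2rs$.
The displacement $p_t-p_0=u_t-sh$ solves the equation of Lemma \ref{lem.two} or Lemma \ref{lem.one} with $(0,\eta')$ in place of $(z_0,\eta)$.
Thus $q=\Pi_\Delta(p_t)$ satisfies
\begin{equation*}
\|q-p_0\|\le\|p_t-p_0\|\le2rs\max(t,\sqrt t)\le s/8 .
\end{equation*}
The squared distance from $\x$ to the support of $P_*$ is $\psi(\x)=\max(x_1-\frac12,0)^2$.
We have $\lb\psi,p_0\rb=s/64$ and $\|\psi\|=1/\sqrt{160}\le1/12$. Therefore
\begin{equation*}
W_2^2(P_*,q)\ge\lb\psi,q\rb\ge\frac{s}{64}-\frac1{12}\cdot\frac s8=\frac{s}{192}.\qedhere
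\end{equation*}
\end{proof}

\section{Discussion}\label{sec.discussion}

\begin{itemize}
\item The only property of the discriminator used in Theorems \ref{thm.two} and \ref{thm.one} is that its features take values in $[0,1]$.
Training sees the sampling error through an average over features, so no supremum over features has to be estimated.
This is why the term $\log 2d$ disappears.

\item Under both rules, the sampling term gains a factor of order $\sqrt t$ over \cite{YE} for large $t$.
The rate obtained with two time scales remains better than the rate obtained with one.

\item Proposition \ref{prop.counter} refutes the inequalities (\ref{eq.YE2}) and (\ref{eq.YE1}), but it does not determine the best $W_2$ rate for a fixed target that vanishes somewhere.
For such targets we prove the exponents $1/8$ and $1/12$.
We do not know whether some stopping time attains the exponents $1/6$ and $1/8$ announced in \cite{YE}.
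\end{itemize}

\end{document}
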